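# AN ORDER-SHARP CONVERGENCE ANALYSIS OF THE GENERALIZED DAVIDSON EIGENSOLVER ON ARBITRARY EIGENVALUE INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Davidson iteration is the preconditioned form of the restarted Krylov subspace iteration for a pair $(A,M)$ of symmetric positive definite matrices. Sharp Ritz value estimates on every interval between consecutive eigenvalues are known for exact-inverse preconditioning and for a single preconditioned step. They suggest a conjugate gradient estimate, by which the error is halved in $O(\sqrt{\eta\kappa})$ steps. Here $\eta$ is the inverse relative length of the interval and $\kappa$ is the condition number of the preconditioned matrix $A$.

This paper disproves the suggested estimate and determines the correct order. We consider the single-vector iteration with a fixed symmetric positive definite preconditioner in exact arithmetic. For $\eta\ge2$, the number of steps without restart needed to reduce the usual interval error measure by a factor $\varepsilon\le1/2$ is, in the worst case over all dimensions, intervals and multiplicities,

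$$\sqrt\eta\,\big(\kappa^{3/4}+\sqrt\kappa\,\log(1/\varepsilon)\big)$$

up to absolute constants. The exponent $3/4$ is attained only if the number of eigenvalues below the Ritz value is at least of the order $\sqrt\kappa$. The main tool is a new bound on how far the Ritz vector can turn while the Ritz value changes little.

**Key words.** Krylov subspace, generalized Davidson method, preconditioning, Rayleigh-Ritz procedure, multiple eigenvalues.

## 1. Introduction

We consider the computation of the smallest eigenvalues of

$$Ax=\lambda Mx,\qquad A,M\in\mathbb R^{n\times n},\tag{1.1}$$

where $A$ and $M$ are symmetric and positive definite. The distinct eigenvalues $\lambda_1<\dots<\lambda_m$ may have any multiplicities. For large finite element problems the inverse of $A$ is not available, and eigensolvers work with a preconditioner $T\approx A^{-1}$. The question is how much of the convergence theory of Krylov subspace iterations survives this substitution.

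### 1.1. The preconditioned Krylov subspace iteration

Let $\rho(x)=(x,Ax)/(x,Mx)$, and let $T$ be a fixed symmetric positive definite matrix. Starting from $\mathcal V_0=\operatorname{span}\{x_0\}$, the generalized Davidson iteration [2, 9] reads

$$\mathcal V_{j+1}=\mathcal V_j+\operatorname{span}\{T(Ax_j-\rho(x_j)Mx_j)\},\qquad x_{j+1}\leftarrow \mathrm{RR}_{\min}(\mathcal V_{j+1}).\tag{1.2}$$

Here $\mathrm{RR}_{\min}$ returns any Ritz vector for the smallest Ritz value. After a cycle of $k$ steps the iteration may be restarted with $x_k$.

For $k=1$ this is preconditioned steepest descent. For $T=A^{-1}$ and nonzero residuals, $\mathcal V_k$ is the $(k+1)$-dimensional Krylov subspace generated by $A^{-1}M$ and $x_0$. Then (1.2) is the restarted iteration studied by Neymeyr and Zhou [12].

### 1.2. The cases $T=A^{-1}$ and $k=1$

For an interval $(\lambda_i,\lambda_{i+1})$ we define

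$$\Delta(x)=\frac{\rho(x)-\lambda_i}{\lambda_{i+1}-\rho(x)},\qquad \eta=\frac{\lambda_i^{-1}-\lambda_m^{-1}}{\lambda_i^{-1}-\lambda_{i+1}^{-1}},\qquad \kappa=\frac{\lambda_{\max}(TA)}{\lambda_{\min}(TA)}.\tag{1.3}$$

Let $C_k$ be the Chebyshev polynomial of degree $k$. The estimates from [12] and [11] can be written in a common form.

**Theorem 1.1.** *Let $\rho(x_0)\in(\lambda_i,\lambda_{i+1})$ and $\eta\kappa>1$. If $\kappa=1$ or $k=1$, then*

$$\Delta(x_k)\le C_k^{-2}\Big(\frac{\eta\kappa+1}{\eta\kappa-1}\Big)\,\Delta(x_0).\tag{1.4}$$

Neither the number of eigenvalues below the interval nor their multiplicities enter. The factor in (1.4) is that of the conjugate gradient method for the condition number $\eta\kappa$. It is therefore natural to expect (1.4) for all $k$ and $\kappa$. The analysis in [12] is presented as a basis for understanding the preconditioned case.

### 1.3. Reduction to a normalized standard problem

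We substitute

$$y=A^{1/2}x,\qquad P=\frac{\lambda_i^{-1}I-A^{-1/2}MA^{-1/2}}{\lambda_i^{-1}-\lambda_{i+1}^{-1}},$$

and denote a suitable multiple of $A^{1/2}TA^{1/2}$ again by $T$. Then

$$\operatorname{spec}(P)\subset(-\infty,0]\cup[1,\eta],\qquad \kappa^{-1}I\le T\le I.\tag{1.5}$$

The iteration becomes

$$t_j=(y_j,Py_j),\qquad r_j=Py_j-t_jy_j,\qquad \mathcal V_{j+1}=\mathcal V_j+\operatorname{span}\{Tr_j\},\tag{1.6}$$

where the unit vector $y_j$ minimizes the Rayleigh quotient of $P$ in $\mathcal V_j$. The interval $(\lambda_i,\lambda_{i+1})$ corresponds to $(0,1)$. We write

$$f_j=\frac{t_j}{1-t_j}=\frac{\lambda_{i+1}}{\lambda_i}\,\Delta(x_j),\qquad \tau_j=t_j(1-t_j).$$

Conversely, every $P$ as in (1.5) that has $0$, $1$ and $\eta$ among its eigenvalues arises from $A=I$ and $M=(\eta+1)I-P$.

### 1.4. Aim and overview of the paper

We show that (1.4) is false in general: a cycle with a length of the order $\sqrt\eta\,\kappa^{3/4}$ can fail to halve $\Delta$. We also prove a replacement for (1.4). It holds for all $k$, $\kappa$, intervals and multiplicities, and for $\eta\ge2$ it is sharp up to an absolute factor in the number of steps.

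Section 2 reviews earlier estimates. Section 3 states the results and proves the upper bounds. Section 4 constructs the slowly convergent examples.

## 2. Earlier estimates for preconditioned eigensolvers

The error measure $\Delta$ and the Chebyshev estimate on the final interval $(\lambda_1,\lambda_2)$ appear in Knyazev [6]. Estimates on arbitrary intervals are available for preconditioned inverse iteration [8] and for the two cases of Theorem 1.1. Each step of (1.2) is at least as good as a steepest descent step. Hence [11] guarantees that $\Delta$ is halved in $O(\eta\kappa)$ steps. This is the best previous bound known to us that applies to (1.2) on every interval and depends only on $\eta$ and $\kappa$.

Convergence of Davidson's method is proved in [1]. The closest work on its acceleration is that of Ovtchinnikov [13], who obtains estimates of Krylov subspace type near the smallest eigenvalue. Local results for related preconditioned schemes are given in [15, 16], and a one-step analysis of inexact subspace expansions is given in [5]. These results do not provide an accelerated estimate throughout an arbitrary interval.

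For linear systems, Knyazev and Lashuk [7] show that a *variable* preconditioner can destroy the conjugate gradient acceleration. A fixed preconditioner cannot do so for a linear system. The slowdown found here occurs with a fixed preconditioner and is thus specific to the eigenvalue problem.

## 3. The new estimates

We define the increasing function

$$\Phi(L)=\sqrt{\eta\kappa}\,\Big(2\sqrt L+8L+8\kappa^{1/4}\min\{L,8\}\Big),\qquad L\ge0.$$

The progress between the steps $s\le l$ is measured by

$$q(s,l)=\frac{f_s}{f_l}-1=\frac{t_s-t_l}{t_l(1-t_s)}.$$

**Theorem 3.1.** *Let the symmetric matrices $P$ and $T$ satisfy (1.5) with $\eta,\kappa\ge1$. Consider $k$ steps of (1.6) with $t_0<1$ and $t_k>0$, and let $0\le s\le l\le k$.*

*(i) Ritz value estimate:*

$$k\le\Phi\big(\log(f_0/f_k)\big).\tag{3.1}$$

*(ii) Ritz vector estimate:*

$$\sin\angle(y_s,y_l)\le\big(2+\sqrt{2\kappa\tau_s}\big)\,q(s,l).\tag{3.2}$$

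*(iii) If $P$ has $N$ nonpositive eigenvalues, counted with multiplicity, then*

$$(l-s)^2\le2N\eta\kappa\,q(s,l).\tag{3.3}$$

The estimate (3.1) cannot be improved except for a constant factor.

**Theorem 3.2.** *Let $\eta\ge2$, $\kappa\ge1$, $L>0$, and let $k$ be an integer with $1\le k\le\Phi(L)/20000$. Then there are $P$ and $T$ satisfying (1.5), and a vector $y_0$, such that $0<t_k<t_0<1$ and*

$$\log(f_0/f_k)<L.$$

*The matrix $P$ has $0$, $1$ and $\eta$ among its eigenvalues, and $T$ has the condition number $\kappa$. One can require either that $P$ is positive semidefinite or that all its eigenvalues are simple.*

*Remark.* The two alternatives correspond to the final interval with a possibly multiple $\lambda_1$, and to a possibly interior interval with simple eigenvalues. By (3.3), a cycle of a length proportional to $\sqrt\eta\,\kappa^{3/4}$ can fail to halve $f_0$ only if $N$ is at least proportional to $\sqrt\kappa$. We do not claim that (3.3) is sharp in $N$. The numerical constants have not been optimized.

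Theorem 3.1 is proved in Sections 3.1–3.3, and Theorem 3.2 in Section 4.

### 3.1. A Bessel inequality for the Ritz vectors and the proof of (3.3)

The residual $r_l$ is orthogonal to $\mathcal V_l$. For $j<l$ this gives

$$(r_j,Tr_l)=0,\qquad (y_j,Py_l)=t_l(y_j,y_l),\qquad (r_j,y_l)=-(t_j-t_l)(y_j,y_l).\tag{3.4}$$

If $r_j\ne0$, then $t_{j+1}<t_j$. Otherwise $y_j$ would be a Ritz vector in $\mathcal V_{j+1}$, and $r_j$ would be orthogonal to $Tr_j$. For nonzero residuals we set

$$w_j=1/(r_j,Tr_j),$$

so that the vectors $\sqrt{w_j}\,r_j$ are $T$-orthonormal. These facts do not use (1.5).

In the setting of Theorem 3.1 all residuals are nonzero, since $P$ has no eigenvalue in $(0,1)$. The first lemma shows that slow convergence requires a large sum of the weights $w_j$.

**Lemma 3.3.** *In the setting of Theorem 3.1,*

$$(l-s)^2\le\eta\,(t_s-t_l)\sum_{j=s}^l w_j.\tag{3.5}$$

*Proof.* Let $j<k$, and let $g$ be the component of $Tr_j$ orthogonal to $y_j$. Then

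$$(y_j,(P-t_{j+1}I)g)=(r_j,g)=1/w_j,\qquad \|g\|^2\le\|Tr_j\|^2\le1/w_j.$$

The form of $P-t_{j+1}I$ is positive semidefinite on $\mathcal V_{j+1}$ and bounded above by $\eta$. Its Cauchy-Schwarz inequality yields $w_j^{-2}\le(t_j-t_{j+1})\,\eta/w_j$. Hence $1/w_j\le\eta(t_j-t_{j+1})$. Now use $(l-s)^2\le(\sum w_j)(\sum1/w_j)$ with sums over $s\le j<l$. ∎

The second lemma limits the weight that can be spent in any one direction. For $s=l$ and $T=I$ it is Temple's inequality.

**Lemma 3.4.** *In the setting of Theorem 3.1, all real numbers $c_s,\dots,c_l$ satisfy*

$$\Big\|\sum_{j=s}^lc_jy_j\Big\|^2\le\frac{\kappa}{t_l(1-t_s)}\sum_{j=s}^l\frac{c_j^2}{w_j}.\tag{3.6}$$

*Equivalently,*

$$\sum_{j=s}^lw_j\,y_jy_j^T\le\frac{\kappa}{t_l(1-t_s)}\,I.\tag{3.7}$$

*Proof.* By (3.4), we have for $j\le j'$

$$(r_j,r_{j'})=(Py_j,Py_{j'})-t_{j'}^2(y_j,y_{j'})=(y_j,P(P-I)y_{j'})+\tau_{j'}(y_j,y_{j'}).$$

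Moreover, $P(P-I)\ge0$ by (1.5). Put $E=\kappa\sum_{j=s}^lc_j^2/w_j$ and $a_h=\|\sum_{j=s}^hc_jy_j\|^2$, with $a_{s-1}=0$. For $s\le h\le l$, the $T$-orthogonality of the residuals and $I\le\kappa T$ give

$$E\ge\Big\|\sum_{j=s}^hc_jr_j\Big\|^2\ge\sum_{j=s}^h\tau_j(a_j-a_{j-1})=\tau_ha_h-\sum_{j=s}^{h-1}(\tau_{j+1}-\tau_j)a_j.$$

We prove $t_ha_h\le E/(1-t_s)$ by induction on $h$. Note that

$$\tau_{j+1}-\tau_j=(t_j-t_{j+1})(t_j+t_{j+1}-1)\le(t_j-t_{j+1})\,t_j.$$

If the claim holds for $s\le j<h$, then

$$\tau_ha_h\le E+(t_s-t_h)\frac{E}{1-t_s}=(1-t_h)\frac{E}{1-t_s}.$$

This is the claim for $h$, and $h=l$ gives (3.6). Both (3.6) and (3.7) state the same bound for the norm of the matrix with the columns $\sqrt{w_j}\,y_j$. ∎

*Proof of (3.3).* Let $Q$ be the spectral projector of $P$ for $(-\infty,0]$. On its range we have $t_jI-P\ge t_jI$, and on the orthogonal complement we have $I-P\le0$. Thus

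$$1-t_j\le(Qy_j,(I-P)Qy_j)\le(1-t_j)\|Qy_j\|^2+\|Qr_j\|^2/t_j.$$

Since $\tau_j\ge t_l(1-t_s)$ for $s\le j\le l$, it follows that

$$1\le\|Qy_j\|^2+\frac{\|Qr_j\|^2}{t_l(1-t_s)}.$$

We multiply by $w_j$ and sum. The projector $Q$ has rank $N$. Therefore (3.7) and $\sum w_jr_jr_j^T\le T^{-1}\le\kappa I$ imply

$$\sum_{j=s}^lw_j\le\frac{2N\kappa}{t_l(1-t_s)}.$$

Insertion into (3.5) proves (3.3). ∎

This way of counting orthogonal residuals resembles the classical complexity argument for conjugate gradient type methods in convex optimization, cf. [10]. There the minimizer supplies one fixed reference direction. Here the Ritz vectors can move through $N$ dimensions, and a bound without $N$ requires control of this movement.

### 3.2. Analysis of the Ritz vector estimate (3.2)

The idea is to construct a polygon that is orthogonal to $y_j$ at the parameter value $t_j$ and bends there only in the direction $y_j$. Its squared norm is then convex, like that of a Jacobi field in nonpositive curvature. The following lemma needs no spectral gap and is used again in Section 4.

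**Lemma 3.5.** *Consider (1.6) for any symmetric $P$ and $0<T\le I$. Let $s<l$, and let $r_0,\dots,r_{l-1}$ be nonzero. Then there are numbers $c_0,\dots,c_{l-1}$ such that the step function*

$$u(t)=\sum_{j<l,\ t_j>t}c_jy_j$$

*satisfies*

$$\sum_{j<l}\frac{c_j^2}{w_j}\le1,\qquad 2\int_{t_s}^\infty(t-t_s)\|u(t)\|^2dt\le1,\qquad \sin\angle(y_s,y_l)\le\int_{t_l}^{t_s}\|u(t)\|\,dt.\tag{3.8}$$

*In particular,*

$$\sin\angle(y_s,y_l)\le(t_s-t_l)\,\Big\|\sum_{j<l}w_j\,y_jy_j^T\Big\|^{1/2}.\tag{3.9}$$

*Proof.* For $v\perp y_0$ we define

$$c_j=w_j(Tr_j,v),\qquad z(t)=v+\sum_{j<l}\max\{t_j-t,0\}\,c_jy_j.$$

Bessel's inequality in the $T$ inner product gives

$$\sum_{j<l}c_j^2/w_j\le(v,Tv)\le\|v\|^2.\tag{3.10}$$

For $h\le l$ the vector $y_h$ is a linear combination of $y_0,Tr_0,\dots,Tr_{h-1}$. All residuals are orthogonal to $y_0$. Taking inner products with them and using (3.4), we find

$$y_h+\sum_{j<h}w_j(t_j-t_h)(y_j,y_h)\,Tr_j\in\operatorname{span}\{y_0\}.$$

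The inner product of this vector with $v$ vanishes, which means that

$$(z(t_h),y_h)=0,\qquad h=0,\dots,l.\tag{3.11}$$

Between the nodes we have $z'=-u$, and so $(\|z\|^2)'=-2(z,u)$. The jump of $u$ at $t_h$ is a multiple of $y_h$. By (3.11), the function $(z,u)$ has no jump there. Hence $\|z\|^2$ is continuously differentiable, with the piecewise second derivative $2\|u\|^2$. It equals $\|v\|^2$ for $t\ge t_0$. Taylor's formula yields

$$\|z(t_s)\|^2=\|v\|^2+2\int_{t_s}^\infty(t-t_s)\|u(t)\|^2dt.\tag{3.12}$$

Consequently, the linear map $v\mapsto z(t_s)$ from $y_0^\perp$ to $y_s^\perp$ is injective. Both spaces have the dimension $n-1$, so it is also surjective. We choose $v$ such that

$$\|z(t_s)\|=1,\qquad (z(t_s),y_l)=\sin\angle(y_s,y_l).$$

Then (3.10) and (3.12) give the first two inequalities in (3.8). By (3.11), the sine equals $(z(t_s)-z(t_l),y_l)$, which gives the third. Finally, the first inequality implies $\|u(t)\|^2\le\|\sum_{j<l}w_jy_jy_j^T\|$ for all $t$. This proves (3.9). ∎

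*Proof of (3.2).* Let $s<l$ and $d=(1-t_s)/2$. By the second inequality in (3.8), there is a $t^*\in[t_s,t_s+d]$ with $\|u(t^*)\|\le1/d$.

For $t\in(t_l,t_s)$, the difference $u(t)-u(t^*)$ is the sum of the terms $c_jy_j$ with $t<t_j\le t^*$. These indices are consecutive, and they satisfy $t_j>t_l$ and $1-t_j\ge d$. Hence (3.6) and the first inequality in (3.8) show that

$$\|u(t)\|\le\frac1d+\sqrt{\frac{\kappa}{t_l\,d}}.$$

We multiply by $t_s-t_l=q(s,l)\,t_l(1-t_s)$. The third inequality in (3.8) then gives

$$\sin\angle(y_s,y_l)\le q(s,l)\Big(2t_l+\sqrt{2\kappa\,t_l(1-t_s)}\Big).$$

This implies (3.2) because $t_l\le t_s<1$. ∎

### 3.3. Analysis of the Ritz value estimate (3.1)

We split the cycle into blocks in which the Ritz vector turns by at most $\pi/6$.

*Proof of (3.1).* Define

$$q_s=\frac1{4+\sqrt{8\kappa\tau_s}}\le\frac14.$$

Suppose that $q(s,l)\le q_s$. Then (3.2) gives $(y_s,y_j)^2\ge3/4$ for $s\le j\le l$. Testing (3.7) with $y_s$ yields $\frac34\sum_{j=s}^lw_j\le\kappa/(t_l(1-t_s))$. By (3.5),

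$$(l-s)^2\le\tfrac43\,\eta\kappa\,q(s,l)\qquad\text{if } q(s,l)\le q_s.\tag{3.13}$$

Start with $s=0$, and let $l\le k$ be the largest index with $q(s,l)\le q_s$. If $l<k$, we call the $l+1-s$ steps from $y_s$ to $y_{l+1}$ a complete block and continue with $s=l+1$. If $l=k$, the remaining $k-s$ steps form the last block. Below we use $q\le\frac98\log(1+q)$ for $0\le q\le\frac14$, and we put $L=\log(f_0/f_k)$.

For the last block, (3.13) gives

$$k-s\le\sqrt{\tfrac32\eta\kappa L}\le2\sqrt{\eta\kappa L}.$$

For a complete block, $\tau_s\le1/4$ implies $1/q_s\le4+\sqrt{2\kappa}\le\frac{11}2\eta\kappa$. Together with (3.13) we obtain

$$l+1-s\le\Big(\sqrt{\tfrac43}+\sqrt{\tfrac{11}2}\Big)\sqrt{\eta\kappa q_s}\le4\sqrt{\eta\kappa}\;q_s^{-1/2}\log(1+q_s).$$

To this block we assign the interval $I_s=[\log f_s-\log(1+q_s),\ \log f_s]$. Since $q(s,l+1)>q_s$, these intervals are disjoint and contained in $[\log f_k,\log f_0]$. For $\xi\in I_s$ we have

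$$\tau_s=\frac{f_s}{(1+f_s)^2}\le e^{-|\log f_s|}\le\tfrac54e^{-|\xi|},$$

and therefore

$$q_s^{-1/2}\le2+(8\kappa\tau_s)^{1/4}\le2+2\kappa^{1/4}e^{-|\xi|/4}.$$

The total number of steps in the complete blocks is thus at most

$$8\sqrt{\eta\kappa}\int_{\log f_k}^{\log f_0}\big(1+\kappa^{1/4}e^{-|\xi|/4}\big)\,d\xi\le8\sqrt{\eta\kappa}\,\big(L+\kappa^{1/4}\min\{L,8\}\big).$$

Adding the last block gives $k\le\Phi(L)$. ∎

### 3.4. Restatement for the generalized eigenvalue problem

**Theorem 3.6.** *Let $A$, $M$ and $T$ be symmetric positive definite, and let $\rho(x_0)\in(\lambda_i,\lambda_{i+1})$. With the notation (1.3), a cycle of $k$ steps of (1.2) satisfies*

$$\Delta(x_k)\le\exp\Big(-\min\Big\{\frac{k^2}{16\,\eta\kappa},\ \frac{k}{32\sqrt\eta\,\kappa^{3/4}}\Big\}\Big)\,\Delta(x_0)\tag{3.14}$$

*and*

$$\Delta(x_k)\le\exp\Big(8\kappa^{1/4}-\frac{k}{9\sqrt{\eta\kappa}}\Big)\,\Delta(x_0).\tag{3.15}$$

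*For $\eta\ge2$, $\kappa\ge1$ and $0<\varepsilon\le1/2$, let $k^*$ be the smallest cycle length that guarantees $\Delta(x_k)\le\varepsilon\Delta(x_0)$ for all problems and intervals with these values of $\eta$ and $\kappa$. Then $k^*$ lies between two positive absolute multiples of*

$$\sqrt\eta\,\big(\kappa^{3/4}+\sqrt\kappa\,\log(1/\varepsilon)\big).$$

*Proof.* If $\rho(x_k)\le\lambda_i$, then $\Delta(x_k)\le0$ and both estimates hold. Otherwise (3.1) gives $k\le\Phi(L)$ with $L=\log(\Delta(x_0)/\Delta(x_k))$. The estimates follow from

$$\Phi(L)\le2\sqrt{\eta\kappa L}+16\sqrt\eta\,\kappa^{3/4}L,\qquad \Phi(L)\le\sqrt{\eta\kappa}\,\big(9L+65\kappa^{1/4}\big).$$

For $L=\log(1/\varepsilon)\ge\log2$, Theorems 3.1 and 3.2 show that $\Phi(L)/20000\le k^*\le\Phi(L)+1$. ∎

The estimate (3.14) can be applied recursively to the restarted iteration. Any cycle length $k\ge\frac12\sqrt\eta\,\kappa^{1/4}$ guarantees the average factor $\exp(-1/(32\sqrt\eta\,\kappa^{3/4}))$ per step on every interval.

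## 4. Examples of slow convergence

The main example consists of a Lanczos process that is slow because its matrix has no useful spectral gap. We embed this process in a larger problem that does have a gap. The preconditioner is then chosen to hide the part of the residual that would reveal it.

### 4.1. A Lanczos process with constant residual norms

Slow Lanczos processes go back to Scott [14]. Here we also need a bound on the Gram matrix of the Ritz vectors. Let $e_0,\dots,e_k$ be the unit vectors of $\mathbb R^{k+1}$.

**Lemma 4.1.** *Let $p\ge5$ and $k\ge1$ be integers, and let $\delta=p^{-3}$. There is a symmetric tridiagonal matrix $J\le5I$ of order $k+1$ with the following properties. Its smallest Ritz value $\theta_j$ in $\operatorname{span}\{e_0,\dots,e_j\}$ is simple, $\theta_0=0$, and associated unit Ritz vectors $v_j$ satisfy*

$$(J-\theta_jI)v_j=-\sqrt\delta\,e_{j+1},\qquad \delta\le\theta_j-\theta_{j+1}\le\sqrt2\,\delta\qquad(j<k),\tag{4.1}$$

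*and $\|\sum_{j<k}v_jv_j^T\|\le5p$.*

*Proof.* Set $J_{00}=0$, $J_{01}=-\sqrt\delta$ and $J_{j,j+1}=-1$ for $j\ge1$. By the Perron-Frobenius theorem, each $\theta_j$ is simple and $v_j$ can be taken positive in the components $0,\dots,j$. We choose the diagonal entries successively so that

$$(v_j,e_j)=\sqrt\delta,\qquad j\ge1.\tag{4.2}$$

Together with $v_0=e_0$, this gives the first relation in (4.1).

Assume that the diagonal has been chosen up to an index $j<k$, and let $\alpha=J_{j+1,j+1}$ be arbitrary. For $h<l\le j+1$, the last identity in (3.4) reads

$$(\theta_h-\theta_l)(v_h,v_l)=\sqrt\delta\,(v_l,e_{h+1}).\tag{4.3}$$

*The Gram matrix.* For $l=h+1\le j$, (4.2) and (4.3) give $\theta_h-\theta_{h+1}\ge\delta$. Using (4.3) again and $\|v_l\|=1$, we get

$$\sum_{h<l}(l-h)^2(v_h,v_l)^2\le\delta^{-1}=p^3,\qquad l\le j.$$

Split the Gram matrix of $v_0,\dots,v_j$ into the band $|l-h|\le p$ and two triangular parts. The band has norm at most $2p+1$. Each triangular part has norm at most $p$, because the Cauchy-Schwarz inequality yields

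$$\sum_l\Big(\sum_{h<l-p}a_h(v_h,v_l)\Big)^2\le p^3\sum_ha_h^2\sum_{d>p}d^{-2}\le p^2\sum_ha_h^2.$$

Hence

$$\Big\|\sum_{h\le j}v_hv_h^T\Big\|\le4p+1\le5p.\tag{4.4}$$

*The next diagonal entry.* Put $\varphi=\angle(v_j,v_{j+1})$ and $\beta=(v_{j+1},e_{j+1})$. The vectors $v_0,\dots,v_{j+1}$ are iterates of (1.6) for the leading block of $J$ of order $j+2$, with $T=I$ and $w_h=1/\delta$. Thus (3.9), (4.4) and (4.3) give

$$\sin\varphi\cos\varphi\le(\theta_j-\theta_{j+1})\cos\varphi\,\sqrt{5p/\delta}=\sqrt{5p}\,\beta.$$

Both $\varphi$ and $\beta$ depend continuously on $\alpha$. They tend to $0$ as $\alpha\to\infty$, and $\beta\to1$ as $\alpha\to-\infty$. We fix the largest $\alpha$ with $\beta=\sqrt\delta$. For this and all larger values,

$$\sin\varphi\cos\varphi\le\sqrt5/p<1/2.$$

By continuity, $\varphi<\pi/4$. So (4.2) holds for $j+1$, and $\theta_j-\theta_{j+1}=\delta/\cos\varphi\in[\delta,\sqrt2\,\delta]$. This completes the induction.

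*The upper bound for $J$.* For $j\ge1$, the $j$th row of the eigenvalue equation for $v_j$ reads

$$(J_{jj}-\theta_j)\sqrt\delta=|J_{j-1,j}|\,(v_j,e_{j-1}).$$

The right-hand side is at most $\sqrt\delta$ for $j=1$. For $j\ge2$ it is at most $(\theta_{j-2}-\theta_j)/\sqrt\delta\le2\sqrt{2\delta}$ by (4.3). Since $\theta_j\le0$, we obtain $J_{jj}\le3$. Gershgorin's theorem gives $J\le5I$. ∎

### 4.2. Embedding in a spectral gap

**Lemma 4.2.** *Let $\eta\ge2$, $\kappa\ge10^6$ and $1\le k\le\sqrt\eta\,\kappa^{3/4}/250$. Then there are $P\ge0$ and $T$ satisfying (1.5), and a vector $y_0$, with $t_0=1/2$, $t_k\ge1/4$ and*

$$\log\frac{f_0}{f_k}<\frac{250\,k}{\sqrt\eta\,\kappa^{3/4}}.$$

*The matrix $P$ has $0$, $1$ and $\eta$ among its eigenvalues, and $T$ has the condition number $\kappa$.*

*Proof.* Let $p=\lfloor\sqrt\eta\,\kappa^{1/4}/6\rfloor$. Then $p\ge5$ and $p\ge\sqrt\eta\,\kappa^{1/4}/7.2$. With $J$ from Lemma 4.1 we define

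$$\sigma=\eta/10,\qquad \widehat P=\tfrac12I+\sigma J,\qquad d=\sqrt2\,\sigma\delta k\le\frac{53\,k}{\sqrt\eta\,\kappa^{3/4}}<\frac14.$$

The spectrum of $\widehat P$ lies in $[\frac12-d,\eta]$.

*The matrix.* Let $D$ be the positive part of $I-\widehat P$, and let $B=(\widehat PD)^{1/2}$, so that $\|B\|\le1/2$. As in the dilation of a positive contraction to a projector [4], we set

$$P=\begin{pmatrix}\widehat P&B\\B&D\end{pmatrix}.$$

In an eigenbasis of $\widehat P$ this matrix splits into $2\times2$ blocks. An eigenvalue $\theta<1$ of $\widehat P$ yields the eigenvalues $0$ and $1$. An eigenvalue $\theta\ge1$ yields $0$ and $\theta$. Hence $\{0,1\}\subset\operatorname{spec}(P)\subset\{0\}\cup[1,\eta]$.

*The preconditioner.* Define $G$ by $Ge_0=0$ and $Ge_{j+1}=-Bv_j/(\sigma\sqrt\delta)$ for $j<k$. By Lemma 4.1,

$$\|G\|^2\le\frac{5p}{4\sigma^2\delta}=\frac{125\,p^4}{\eta^2}\le\frac\kappa{10}.$$

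With $c=1+\|G\|^2$ we set

$$T^{-1}=\begin{pmatrix}I&G^T\\G&GG^T+cI\end{pmatrix}.$$

A singular value decomposition of $G$ splits this matrix into $2\times2$ blocks with determinant $c$ and positive trace at most $2c$. Its eigenvalues therefore lie in $[\frac12,2c]$. So $T$ is positive definite with condition number at most $4c\le\kappa$.

*The iteration.* For $y_j=(v_j,0)$, $t_j=\frac12+\sigma\theta_j$ and $j<k$, (4.1) gives

$$Py_j-t_jy_j=-\sigma\sqrt\delta\begin{pmatrix}e_{j+1}\\Ge_{j+1}\end{pmatrix}=-\sigma\sqrt\delta\;T^{-1}\begin{pmatrix}e_{j+1}\\0\end{pmatrix}.$$

By induction, the iteration (1.6) started with $y_0$ has the subspaces $\mathcal V_j=\operatorname{span}\{e_0,\dots,e_j\}\times\{0\}$ and the Ritz pairs $(t_j,y_j)$. Thus $f_0=1$ and $t_k\ge\frac12-d$. Convexity in $d\in[0,\frac14]$ gives

$$\log\frac{f_0}{f_k}\le\log\frac{1+2d}{1-2d}\le4d\log3<\frac{250\,k}{\sqrt\eta\,\kappa^{3/4}}.$$

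Finally, we scale $T$ to norm one and append the diagonal entries $\eta$ to $P$ and $1/\kappa$ to $T$. This does not affect the iteration. ∎

Lemma 4.2 disproves (1.4) for general $k$ and $\kappa$. For $k=\lfloor\sqrt\eta\,\kappa^{3/4}/250\rfloor$ it gives $\Delta(x_k)>\Delta(x_0)/e$. The factor in (1.4) is at most

$$4\exp\big(-4k/\sqrt{\eta\kappa}\big)\le4\exp\big(-\kappa^{1/4}/64\big),$$

which tends to zero as $\kappa\to\infty$. The same example shows that a term of the order $\kappa^{1/4}$ is necessary in the exponent of (3.15).

### 4.3. The conjugate gradient limit and the proof of Theorem 3.2

The other terms of $\Phi$ come from the classical worst case of the conjugate gradient method [3].

**Lemma 4.3.** *Let $\eta\ge2$, $\kappa\ge1$ and $k\ge1$. Then there are $P\ge0$ and $T$ satisfying (1.5), and a vector $y_0$, with $0<t_k<t_0<1$ and*

$$\log\frac{f_0}{f_k}<\min\Big\{\frac{7k^2}{\eta\kappa},\ \frac{6k}{\sqrt{\eta\kappa}}\Big\}.$$

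*The matrix $P$ has $0$, $1$ and $\eta$ among its eigenvalues, and $T$ has the condition number $\kappa$.*

*Proof.* Let $\nu_0<\dots<\nu_k$ be the extremal points of $C_k$ mapped to $[1/\kappa,\eta]$, and let $\ell_0,\dots,\ell_k$ be their Lagrange polynomials. The signs of $\ell_h(0)$ alternate, so that

$$\Lambda:=\sum_h|\ell_h(0)|=C_k\Big(\frac{\eta\kappa+1}{\eta\kappa-1}\Big).$$

We put

$$P_1=\operatorname{diag}(\max\{\nu_h,1\}),\quad T_1=\operatorname{diag}(\min\{\nu_h,1\}),\quad P=\operatorname{diag}(0,P_1),\quad T=\operatorname{diag}(1,T_1).$$

Then $S=T_1P_1=\operatorname{diag}(\nu_h)$. Choose $b_0$ with $(P_1)_{hh}(b_0)_h^2=|\ell_h(0)|$, so that $\|b_0\|_{P_1}^2=\Lambda$. Every polynomial $g$ of degree at most $k$ with $g(0)=1$ satisfies

$$1=\Big(\sum_h\ell_h(0)g(\nu_h)\Big)^2\le\Lambda\,\|g(S)b_0\|_{P_1}^2.\tag{4.5}$$

We start with a multiple of $(1,\omega b_0)$ for small $\omega>0$ and write all vectors as $(\xi,\omega b)$. In the coordinates $(\xi,b)$, the Ritz vector maximizes $(\xi^2+\omega^2\|b\|^2)/\|b\|_{P_1}^2$. The new search direction is $(-t\xi,\,T_1(P_1-tI)b)$ with $t=O(\omega^2)$.

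For $\omega=0$ this is the conjugate gradient process, with the subspaces $\{(g(0),g(S)b_0):\deg g\le j\}$. For $j\le k$ they have the dimension $j+1$. On them the denominator is positive definite and the numerator has rank one, so the maximum is simple. By induction, the subspaces and Ritz vectors are continuous at $\omega=0$. Hence (4.5) gives

$$\lim_{\omega\to0}\log(f_0/f_k)\le2\log\Lambda.$$

Now $\Lambda=\cosh(ka)$ with $a=2\operatorname{artanh}(1/\sqrt{\eta\kappa})\le2.5/\sqrt{\eta\kappa}$, and $2\log\cosh x\le\min\{x^2,2x\}$ for $x\ge0$. The assertion follows for small $\omega$. ∎

*Proof of Theorem 3.2.* Lemma 4.3 supplies an example with $P\ge0$ if

$$k\le k_1:=\sqrt{\eta\kappa}\,\max\{\sqrt{L/7},\ L/6\}.$$

For $\kappa\ge10^6$, Lemma 4.2 supplies one if

$$k\le k_2:=\sqrt\eta\,\kappa^{3/4}\min\{L,1\}/250.$$

The first two terms of $\Phi(L)$ sum to at most $54k_1$. The third is at most $1536k_1$ if $\kappa<10^6$, and at most $16000k_2$ otherwise. Thus one of the two lemmata applies whenever $k\le\Phi(L)/20000$.

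In both examples $\dim\mathcal V_j=j+1$, and each $t_j$ is a simple Ritz value. So $t_0,\dots,t_k$ depend continuously on $P$. An arbitrarily small perturbation makes all eigenvalues simple while keeping (1.5) and the eigenvalues $0$, $1$ and $\eta$. The strict inequalities persist. ∎

## 5. Conclusion

With exact inversion, and for a single preconditioned step, the Ritz value converges on every eigenvalue interval at least as fast as the conjugate gradient bound predicts. With a fixed preconditioner and larger subspaces this analogy fails. If many eigenvalues lie below the Ritz value, the Ritz vector can pass through many nearly orthogonal directions while the Ritz value changes little.

The estimate (3.2) limits this movement, so that an acceleration over steepest descent remains. For $\eta\ge2$, the worst-case number of steps needed to halve the error measure has the order $\sqrt\eta\,\kappa^{3/4}$. The slow examples are algebraic constructions. The analysis does not decide whether comparable delays occur for multigrid preconditioners, for block iterations or for three-term recurrences.
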